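# Exact confidence bounds for distributed kernel-based gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to constant factors, the worst-case quantiles of the error of divide-and-conquer gradient descent in a reproducing kernel Hilbert space. For $N$ samples split equally among $m$ machines, our upper and lower bounds match for every $m$, every stopping time, and all failure probabilities from a constant down to $e^{-N}$. They show that confidence and parallelism compete. With regularity $r\ge 1/2$, capacity exponent $s$ and Bernstein noise, the minimax rate holds with confidence $1-e^{-u}$ only if $mu^3\lesssim N^{(4r+3s-2)/(2r+s)}$. Together with explicit separate limits on $m$ and $u$, this condition is also sufficient. For sub-Gaussian noise the coupling between $m$ and $u$ disappears.

**Keywords** Learning theory · Distributed learning · Gradient descent · Tail bounds · Exchangeability

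**Mathematics Subject Classification** 68T05 · 62G08 · 60E15

## 1 Introduction

Divide-and-conquer learning trains one estimator on each block of a data set and averages the results. Its expected error has been studied at length for kernel methods [20, 7, 3, 15, 6]. The procedure is usually run only once, so one also wants to know how likely that run is to fail. The available answers allow far fewer machines than the results in expectation, and they multiply the learning rate by powers of the logarithm of the failure probability.

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, and write $K_x=K(\cdot,x)$. Gradient descent on a sample $D\subset\mathcal X\times\mathbb R$, with step size $\beta$, starts from $f_{0,D}=0$ and computes
$$f_{t+1,D}=f_{t,D}-\frac{\beta}{|D|}\sum_{(x,y)\in D}(f_{t,D}(x)-y)K_x.\tag{1}$$
If $N=|D|$ samples are split into blocks $D_1,\dots,D_m$ of fixed sizes $n_1,\dots,n_m$, the distributed estimator is
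$$\overline f_{t,D}=\sum_{j=1}^m\frac{n_j}{N}f_{t,D_j}.\tag{2}$$
Lin and Zhou [9] proved a confidence bound for (2). For equal blocks and $r>1/2$, under the assumptions recalled below, it gives with confidence $1-\delta$
$$\|\overline f_{t,D}-f_\rho\|_\rho\le CN^{-\frac r{2r+s}}\log^4\frac{12}\delta\qquad\text{if}\quad m\le\frac{N^{\frac{r-1/2}{2r+s}}}{\log^5N+1}.\tag{3}$$

This paper has two aims. The first is to replace the main theorem of [9] by a bound whose dependence on $N$, $m$, $t$ and $\delta$ is exact. The second is to find all pairs $(m,\delta)$ for which (2) keeps the minimax rate. The answer depends on the tails of the noise, in a way that bounds in expectation do not detect.

## 2 Main Results

The samples are independent with law $\rho$. Let $f_\rho(x)=E[y|x]$ and $\varepsilon=y-f_\rho(x)$, and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. We assume $K(x,x)\le\kappa^2$ and $0<\beta\le\kappa^{-2}$.

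We treat two noise models, indexed by $\iota\in\{0,1\}$. The case $\iota=1$ is the Bernstein condition used in [9]:
$$E\big[e^{|\varepsilon|/M}-|\varepsilon|/M-1\,\big|\,x\big]\le\gamma^2/(2M^2).\tag{4}$$
The case $\iota=0$ is the sub-Gaussian condition
$$E\big[e^{\varepsilon^2/M^2}\,\big|\,x\big]\le2.\tag{5}$$
With $L_Kf=\int f(x)K_x\,d\rho_X$, the regularity and capacity conditions are
$$f_\rho=L_K^rh_\rho,\quad\|h_\rho\|_\rho\le R,\qquad \mathcal N(\lambda):=\operatorname{Tr}\big(L_K(L_K+\lambda)^{-1}\big)\le C_0\lambda^{-s}\quad(\lambda>0),\tag{6}$$
where $r\ge1/2$ and $0<s\le1$.

Let $\mathcal P_\iota$ be the class of all problems $(\mathcal X,K,\rho)$ satisfying these assumptions. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $r,s$ and the positive numbers $R,C_0,M,\gamma,\kappa,\beta$. We put
$$\theta=(1-s)\min\{r-1,\,1/2\}.$$

### 2.1 Optimal error bounds at every confidence level

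The first theorem places no restriction on the partition, the stopping time or the confidence. All results of this section are proved in Section 5.

**Theorem 1** *Let $t\in\mathbb N$, $u\ge1$ and $\tau_j=t\wedge n_j$. For every problem in $\mathcal P_\iota$, with confidence at least $1-e^{-u}$,*
$$\begin{aligned}\|\overline f_{t,D}-f_\rho\|_\rho\lesssim{}&\sum_{j=1}^m\frac{n_j}N\Big(\tau_j^{-r}+\frac{\tau_j^{-\theta}}{n_j}\Big)+\frac1N\Big(\sum_{j=1}^m(t\vee n_j)(\tau_j^s+u)\Big)^{1/2}\\&+\frac{u\sqrt t}N\Big(1+\iota\max_j\sqrt{\frac{\tau_j(u\wedge n_j)}{n_j}}\Big).\end{aligned}\tag{7}$$

In the rest of this section all blocks have size $n=N/m$, and $\tau=t\wedge n$. Let $Q_\iota(t,n,m,u)$ be the smallest number $Q$ such that $\mathrm{Prob}[\|\overline f_{t,D}-f_\rho\|_\rho>Q]\le e^{-u}$ for every problem in $\mathcal P_\iota$. The next theorem shows that (7) is exact.

**Theorem 2** *For all $t,n,m\in\mathbb N$ and $10\le u\le N$,*
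$$Q_\iota(t,n,m,u)\asymp\tau^{-r}+\frac{\tau^{-\theta}}n+\sqrt{\frac t\tau\cdot\frac{\tau^s+u}N}+\frac{u\sqrt t}N+\iota\,\frac{u\sqrt{t\tau}}N\sqrt{\frac{u\wedge n}n}.\tag{8}$$

The last term comes from two rare events on the same machine. The machine almost misses a region of the input space, and its only observation from that region has a large error.

### 2.2 Trading confidence against the number of local machines

Let $t_*=N^{1/(2r+s)}$, so that the minimax rate is $t_*^{-r}$. Define
$$m_0=\min\{t_*^{2r+s-1},\,t_*^{r+s+\theta}\},\qquad m_1=\min\Big\{m_0,\ \frac{t_*^{4r+3s-2}}{u^3}\Big\}.\tag{9}$$

**Corollary 1** *For each $B\ge1$ there is a constant $C_B$ with the following properties.*

*(a) If $t=\lceil t_*\rceil$, $1\le u\le Bt_*^s$ and $m\le Bm_\iota$, then $Q_\iota(t,n,m,u)\le C_BN^{-r/(2r+s)}$.*

*(b) If $10\le u\le N$ and $Q_\iota(t,n,m,u)\le BN^{-r/(2r+s)}$ for some $t$, then $u\le C_Bt_*^s$ and $m\le C_Bm_\iota$.*

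Thus, for $m\lesssim m_0$, the largest confidence exponent compatible with the minimax rate is
$$u\asymp t_*^s\ \text{ under (5)},\qquad u\asymp\min\big\{t_*^s,\,(t_*^{4r+3s-2}/m)^{1/3}\big\}\ \text{ under (4)}.$$
The two orders differ for some admissible $m$ exactly when $r<(1+s)/2$.

For example, let $r=1/2$ and $s=1$. With sub-Gaussian noise, $\sqrt N$ machines attain the rate $N^{-1/4}$ with failure probability $e^{-\sqrt N}$. Under (4) the exponent drops to order $N^{1/3}$, and the exponent $\sqrt N$ is possible only with boundedly many machines.

**Corollary 2** *Fix a problem in $\mathcal P_\iota$, and let $t=\lceil t_*\rceil$ and $m\le m_0$ for each $N$. Then almost surely*
$$\limsup_{N\to\infty}N^{\frac r{2r+s}}\|\overline f_{t,D}-f_\rho\|_\rho\le C.$$

## 3 Related Work and Discussions

The closest confidence bounds for one-shot averaging are listed below. The conditions on $m$ in the first three rows also lose logarithmic factors.

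| Work | Setting | Machines | Error at confidence $1-e^{-u}$ |
|---|---|---|---|
| Lin, Zhou [9] | gradient descent, $r>1/2$ | $t_*^{r-1/2}$ | $u^4t_*^{-r}$ |
| Lin, Wang, Zhou [8] | ridge regression, $1/2\le r\le1$, restricted $u$ | $t_*^{r+(s-1)/2}$ | $u^2t_*^{-r}$ |
| Meng, Mao, Guo [13] | robust gradient descent, bounded $y$, $r>1/2$ | $t_*^{r+(s-1)/2}$ | $u^6t_*^{-r}$ |
| Corollary 1 | gradient descent, $r\ge1/2$ | $m_\iota$, also necessary | $t_*^{-r}$ for $u\lesssim t_*^s$ |

Here $m_0=t_*^{2r+s-1}$ for $r\le1$, the square of the previous range, and $m_0=t_*^{r+(s+1)/2}$ for $r\ge3/2$. Corollary 2 removes the loss in the exponent from the almost sure rate in [9].

In expectation, distributed spectral algorithms are optimal for $m\le t_*^{\min\{2,2r-1\}}$ [3, 15]. For $r\le1$, Lin and Cevher [6] reached every power of $t_*$ below $2r+s-1$, and [8] reached that power up to logarithms for ridge regression. Our proof bounds all moments, so it also gives the optimal rate in expectation for $m\le m_0$.

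Lin and Zhou conjectured that (3) extends to $m\le t_*^{2r-1}$. By Corollary 1, this holds uniformly over $\mathcal P_1$ if and only if $r\le(3+s)/2$. Necessary conditions on $m$ for splines and ridge regression, without dependence on the confidence, appear in [17, 10]. A local bias of order $1/n$ is familiar from parametric averaging [19].

Worst-case quantiles are studied as a criterion in [1, 2, 11]. The usual two-point argument (see [11]) shows that no estimator has a confidence exponent of larger order than $t_*^s$ at the minimax rate: with Gaussian noise, two regression functions at distance of order $t_*^{-r}$ give sample laws with Kullback–Leibler divergence of order $t_*^s$.

The proof in [9] requires every machine to be accurate simultaneously. We instead bound all moments of a single machine and then sum independent vectors. The main tool, Lemma 3, extends to all moments the exchangeability and Sherman–Morrison argument that Mourtada and Rosasco [14] used in expectation. Lemma 2 is the standard decoupling by random subsets [18, Section 6.1].

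Our lower bounds are worst-case statements, and the hard problem may depend on $t,n,m,u$. We do not treat $r<1/2$ or unlabeled data.

## 4 Error Decomposition Based on Local Moments

Replacing $K$ by $\beta K$ only rescales $\kappa$, $R$ and $C_0$. We therefore assume $\beta=1$ and $\kappa\le1$.

Let $\|\cdot\|$ denote the norm of the reproducing kernel Hilbert space $\mathcal H_K$, or the operator norm. For a random scalar, vector or operator $Z$, put $[Z]_q=(E\|Z\|^q)^{1/q}$. Write $T$ for $L_K$ acting on $\mathcal H_K$. Then $\|f\|_\rho=\|T^{1/2}f\|$, and the regularity condition says that $f_\rho=T^{r-1/2}g_\rho$ with $\|g_\rho\|\le R$.

### 4.1 Representation and moment inequalities

We start from
$$\|\overline f_{t,D}-f_\rho\|_\rho\le\sum_j\frac{n_j}N\|Ef_{t,D_j}-f_\rho\|_\rho+\frac1N\Big\|\sum_jX_j\Big\|,\qquad X_j=n_jT^{1/2}(f_{t,D_j}-Ef_{t,D_j}).\tag{10}$$
For one block $D_j=\{(x_i,y_i)\}_{i=1}^n$, set
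$$K_i=K_{x_i},\quad\hat T=\frac1n\sum_iK_i\otimes K_i,\quad\Delta=T-\hat T,\quad\hat A=I-\hat T,\quad\tau=t\wedge n,\quad\lambda=1/\tau.$$
With $g_t(x)=\sum_{k<t}(1-x)^k$, iteration (1) gives
$$f_{t,D_j}-f_\rho=-\hat A^tf_\rho+\frac1n\sum_i\varepsilon_i\,g_t(\hat T)K_i.\tag{11}$$
On $[0,1]$ we have $g_t(x)\le\min\{t,1/x\}$ and $x^a(1-x)^k\le C_a(k+1)^{-a}$ for $a\ge0$. We use these bounds without comment.

We quote two inequalities. If $\xi_i$ are i.i.d. centered vectors in a Hilbert space with $\|\xi_i\|\le b$, then for $q\ge2$ [16, Theorem 4.1]
$$\Big[\sum_{i=1}^n\xi_i\Big]_q^2\lesssim qnE\|\xi_1\|^2+q^2b^2.\tag{12}$$
If $Z_i\preceq I$ are i.i.d. centered symmetric matrices with $\|EZ_1^2\|\le\sigma^2$ and $\operatorname{Tr}EZ_1^2\le\sigma^2k$, then for $y\ge3$ [4, Theorem 4]
$$\mathrm{Prob}\Big[\lambda_{\max}\Big(\frac1n\sum_iZ_i\Big)>\sqrt{\frac{2\sigma^2y}n}+\frac y{3n}\Big]\le ke^{-y/2}.\tag{13}$$
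Compression to increasing finite-dimensional subspaces extends (13) to operators on $\mathcal H_K$; see also [12].

**Lemma 1** *Let $p\ge2$ be even, $V_j\ge a_j\ge0$ and $b\ge0$. Let $\xi_j$ be finitely many independent real variables with*
$$[\xi_j]_q^2\le V_j+qa_j+q^2\min\{b,qa_j\},\qquad q=2,\dots,p.$$
*Then $[\sum\xi_j^2]_{p/2}\lesssim\sum V_j+p\max a_j+p^2b$. If also $E\xi_j=0$ and $V_j=a_j$, then $[\sum\xi_j]_p^2\lesssim p\sum a_j+p^2b$.*

*Proof.* For independent $Y_j$, $k\in\mathbb N$ and $\zeta>0$, the multinomial formula gives
$$\Big|E\Big(\sum Y_j\Big)^k\Big|\le\frac{k!}{\zeta^k}\prod_j\Big(1+\sum_{q=1}^k\frac{\zeta^q|EY_j^q|}{q!}\Big).$$
We use $q^q\le e^qq!$ to bound the factors.

First take $Y_j=\xi_j^2$, $k=p/2$ and $B=2\max a_j+2pb$. For $q\le k$ we have $[Y_j]_q\le V_j+q\min\{B,10q^2a_j\}$, so
$$EY_j^q\le(2V_j)^q+10q^2(2q)^qa_jB^{q-1}.$$
If $\zeta B\le1/12$, the $j$th factor is at most $e^{2\zeta V_j}+C\zeta a_j\le e^{C'\zeta V_j}$. The choice $\zeta=\min\{k/\sum V_j,\,1/(12B)\}$ proves the first claim.

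Next take $Y_j=\xi_j$ and $k=p$. The term $q=1$ vanishes, and for $q\ge2$
$$E|\xi_j|^q\le(4qa_j)^{q/2}+q(\sqrt2q)^qa_jb^{q/2-1}.$$
Since $1+\sum_{q\ge2}x^qq^{q/2}/q!\le e^{Cx^2}$ for $x\ge0$, the $j$th factor is at most $e^{C'\zeta^2a_j}$ when $\zeta\sqrt b\le1/8$. Take $\zeta=\min\{(p/\sum a_j)^{1/2},\,1/(8\sqrt b)\}$. □

**Lemma 2** *Let $p\ge2$, and let $S=\sum Z_j$ be a finite sum of independent centered Hilbert space vectors with finite $p$th moments. With $w=\sup_{\|h\|\le1}[\langle h,S\rangle]_p$,*
$$[S]_p\le\Big[\sum\|Z_j\|^2\Big]_{p/2}^{1/2}+4w.$$

*Proof.* Let $S_J=\sum_{j\in J}Z_j$. Then $\|S\|^2-\sum\|Z_j\|^2$ is four times the average of $\langle S_J,S_{J^c}\rangle$ over all index sets $J$. Independence and Jensen's inequality give $[\langle S_J,S_{J^c}\rangle]_p\le w[S]_p$. Hence $[S]_p^2\le[\sum\|Z_j\|^2]_{p/2}+4w[S]_p$, which implies the claim. □

Under either noise condition, $E[|\varepsilon|^q\,|\,x]^{2/q}\lesssim q^{1+\iota}$. So Lemma 1 applies to $\xi_i=c_i\varepsilon_i$ with $V_i=a_i=Cc_i^2$ and $b=\iota\max a_i$. By Lemma 2, conditionally on the inputs, for vectors $v_i$ determined by them and $q\ge2$,
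$$\Big[\sum\varepsilon_iv_i\Big]_q^2\lesssim\sum\|v_i\|^2+q\Big\|\sum v_i\otimes v_i\Big\|+\iota q^2\max\|v_i\|^2.\tag{14}$$

### 4.2 Moments of the empirical resolvent

Define
$$G_\mu=(\hat T+\mu)^{-1},\quad G=G_\lambda,\quad\Sigma=T^{1/2}GT^{1/2},\quad\omega_q=1+\frac{\tau(q\wedge n)}n,\quad\ell=\log(e\tau).$$
Let $P$ be the spectral projection of $T$ onto the eigenvalues larger than $\lambda$.

**Lemma 3** *For $q\ge1$, $\mu\ge\min\{1,q/n\}$ and $w\in\mathcal H_K$,*
$$[\langle w,G_\mu w\rangle]_q\le5\langle w,(T+\mu)^{-1}w\rangle.\tag{15}$$
*Moreover, for $\|h\|\le1$,*
$$[\langle h,\Sigma h\rangle]_q\le5\omega_q,\qquad[\Sigma]_q\lesssim\omega_{q+\ell},\qquad[\operatorname{Tr}\Sigma]_q\lesssim\tau^s+q\,\omega_{q+\ell}.\tag{16}$$

*Proof.* Draw a further independent input $x_0$, and put $K_0=K_{x_0}$ and $T_+=\hat T+n^{-1}K_0\otimes K_0$. A subscript $+$ means that $T_+$ replaces $\hat T$. Such quantities are symmetric in $x_0,\dots,x_n$. With $\alpha=1+1/(n\mu)$ we have
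$$G_{\mu,+}\preceq G_\mu\preceq\alpha G_{\mu,+},\qquad G_\mu K_0=\big(1+n^{-1}\langle K_0,G_\mu K_0\rangle\big)G_{\mu,+}K_0,\tag{17}$$
and the scalar factor in the last identity is at most $\alpha$.

Inequality (15) is immediate if $\mu\ge1$, so let $\mu\ge q/n$. Normalize $\langle w,(T+\mu)^{-1}w\rangle=1$ and put $F=\langle w,G_\mu w\rangle$. By the Cauchy–Schwarz inequality,
$$F^2\le\|(T+\mu)^{1/2}G_\mu w\|^2\le E_{x_0}\langle K_0,G_\mu w\rangle^2+F.$$
Since $\alpha^{q+1}\le(1+1/q)^{q+1}\le4$, (17) and exchangeability give
$$\begin{aligned}E\big(F^{q-1}\langle K_0,G_\mu w\rangle^2\big)&\le4E\big(F_+^{q-1}\langle K_0,G_{\mu,+}w\rangle^2\big)\\&\le4E\big(F_+^{q-1}\|T_+^{1/2}G_{\mu,+}w\|^2\big)\le4EF_+^q\le4EF^q.\end{aligned}$$
Thus $[F]_q^{q+1}\le EF^{q+1}\le5[F]_q^q$, which proves (15). The first bound in (16) follows from $G\preceq\omega_qG_{\lambda\omega_q}$.

For the second bound, let $\mu=\lambda+16y/n$ with $y\ge3$. Apply (13) to $Z_i=(T+\mu)^{-1/2}(T-K_i\otimes K_i)(T+\mu)^{-1/2}$, with $\sigma^2=1/\mu$ and $k=\tau$. If $\mu\le1$, it shows that $T+\mu\preceq2(\hat T+\mu)$ with probability at least $1-\tau e^{-y/2}$. If $\mu>1$, this relation always holds. It implies $\|\Sigma\|\le2\mu\tau=2+32y\tau/n$. Integrating the tail, and using also $\|\Sigma\|\le\tau$, gives the claim.

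For the third bound, put $Y=\operatorname{Tr}\Sigma=E_{x_0}\langle K_0,GK_0\rangle$ and $W=\operatorname{Tr}(T_+G_+)$. Now $\mu=\lambda$, so $\alpha\le2$. The operator $\Sigma-\Sigma_+$ has rank at most one and lies between $0$ and $\Sigma$. Hence $Y\le Y_++2\|\Sigma_+\|$. Exchangeability and Hölder's inequality yield
$$EY^q\le2E\big((Y_++2\|\Sigma_+\|)^{q-1}\langle K_0,G_+K_0\rangle\big)\le2\big([Y]_q+2[\Sigma]_q\big)^{q-1}[W]_q.$$
Therefore either $[Y]_q\le2q[\Sigma]_q$ or $[Y]_q\le2e[W]_q$. Finally,
$$W\le\operatorname{rank}P+\sum_{i=0}^n\frac{\|(I-P)K_i\|^2}{n\lambda}.$$
The rank is at most $2\mathcal N(\lambda)$. The summands are i.i.d., lie in $[0,1]$, and have total mean at most $4\mathcal N(\lambda)$. By (12), $[W]_q\lesssim\tau^s+q$. □

### 4.3 Fluctuation of a local estimator

**Proposition 1** *Let $a=t\vee n$ and $\Phi(q)=qa+q^2t\,\omega_q^{\,\iota}$. For $q\ge2$ and $\|h\|\le1$,*
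$$[\langle h,X_j\rangle]_q^2\lesssim\Phi(q),\qquad[X_j]_q^2\lesssim a\tau^s+\Phi(q).$$

*Proof.* We treat the two terms of (11) separately. Note that $a=nt/\tau$.

For the noise term, put $v_i=T^{1/2}g_t(\hat T)K_i$ and $U=T^{1/2}g_t(\hat T)T^{1/2}\preceq2(t/\tau)\Sigma$. The bounds on $g_t$ give $\sum v_i\otimes v_i\preceq nU$ and $v_i\otimes v_i\preceq tU$. Consequently
$$\sum v_i\otimes v_i\preceq2a\Sigma,\qquad v_i\otimes v_i\preceq\tau U\preceq2t\Sigma.$$
Apply (14) to the scalars $\langle h,v_i\rangle$ and to the vectors $v_i$, and then use (16). This gives
$$\Big[\sum\varepsilon_i\langle h,v_i\rangle\Big]_q^2\lesssim(qa+\iota q^2t)\omega_q,\qquad\Big[\sum\varepsilon_iv_i\Big]_q^2\lesssim a\tau^s+(qa+\iota q^2t)\omega_{q+\ell}.\tag{18}$$

For the other term, we claim that there is a deterministic $z$ such that $Z=\hat A^tf_\rho-z$ satisfies $[G^{-1/2}Z]_{2q}^2\lesssim q/n$.

If $t>n/q$, take $z=0$, since then $\|G^{-1/2}Z\|^2\lesssim\lambda\le q/n$. If $t\le n/q$, take $z=(I-T)^tf_\rho$, so that
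$$Z=\sum_{k<t}\hat A^{t-1-k}\Delta(I-T)^kf_\rho.$$
Here $\|G^{-1/2}\hat A^{t-1-k}\|\lesssim(t-k)^{-1/2}$, and (12) gives
$$[\Delta(I-T)^kf_\rho]_{2q}^2\lesssim\frac q{n(k+1)}+\frac{q^2}{n^2}\lesssim\frac q{n(k+1)}.$$
The claim follows because $\sum_{k<t}((t-k)(k+1))^{-1/2}\le C$.

By the Cauchy–Schwarz inequality and (16),
$$[n\langle h,T^{1/2}Z\rangle]_q^2\lesssim qn\,\omega_q,\qquad[nT^{1/2}Z]_q^2\lesssim qn\,\omega_{q+\ell}.$$
Centering $Z$ costs only a constant factor. So $X_j$ also satisfies the bounds in (18).

To finish, note that $(qa+\iota q^2t)\omega_q\le2\Phi(q)$. If $q\ge\ell$, then $\omega_{q+\ell}\le2\omega_q$. If $q<\ell$, then $(qa+q^2t)\omega_{q+\ell}\lesssim a\ell^3\lesssim a\tau^s$. □

### 4.4 Bias of a local estimator

**Proposition 2** *We have $\|Ef_{t,D_j}-f_\rho\|_\rho=\|E\hat A^tf_\rho\|_\rho\lesssim\tau^{-r}+\tau^{-\theta}/n$.*

*Proof.* Let $k_0=\lceil r\rceil$ and $\psi_k(x)=x^k(1-x)^t$ for $0\le k\le k_0$. We estimate $\|\cdot\|_\rho$ by testing against $w=T^{1/2}h$ with $\|h\|\le1$. By (15), $E\langle w,Gw\rangle\le5$. Hence, for deterministic $\varphi\in\mathcal H_K$,
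$$\|E\psi_k(\hat T)\varphi\|_\rho\lesssim\lambda^{k+1/2}\|\varphi\|.\tag{19}$$

*Step 1. A second-order estimate.* We show that
$$\|E\psi_k(\hat T)\Delta\varphi\|_\rho\lesssim\frac{\lambda^k}n\min\{\|\varphi\|_\rho,\ \lambda^{(1-s)/2}\|\varphi\|\}.\tag{20}$$
Write $\Delta\varphi=n^{-1}\sum\xi_i$ with $\xi_i=T\varphi-\varphi(x_i)K_i$. Let $T_-=\hat T-n^{-1}K_1\otimes K_1$ and $G_-=(T_-+\lambda)^{-1}\preceq2G$. Since $G_-$ is independent of the centered vector $\xi_1$, (15) gives
$$\Xi:=E\langle\xi_1,G_-\xi_1\rangle\le10E\big(\varphi(x)^2\langle K_x,(T+\lambda)^{-1}K_x\rangle\big)\lesssim\min\{\lambda^{-1}\|\varphi\|_\rho^2,\ \lambda^{-s}\|\varphi\|^2\}.$$
It suffices to prove $|E\langle w,\psi_k(\hat T)\Delta\varphi\rangle|\lesssim\lambda^{k+1/2}\sqrt\Xi/n$.

Suppose first that $t\le n$. Let $\Gamma$ be the boundary of the triangle with vertices $-\lambda$ and $(3\pm\mathrm i)/2$. Then $|x-z|\ge(x+\lambda)/6$ for $z\in\Gamma$ and $x\in[0,1]$.

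On the slanted sides $z=-(1-y)\lambda+y(3\pm\mathrm i)/2$, $0\le y\le1$, we have $|z|\le\lambda+2y$ and $|1-z|\le1+\lambda-y/4$. On the vertical side, $|1-z|\le2^{-1/2}$. As $\lambda=1/t$, it follows that $\int_\Gamma|\psi_k(z)|\,|dz|\lesssim\lambda^{k+1}$.

Put $R_z=(\hat T-z)^{-1}$ and $R_z^-=(T_--z)^{-1}$, and extend the inner product bilinearly. Symmetry, the resolvent identity and $ER_z^-\xi_1=0$ give
$$E\langle w,R_z\Delta\varphi\rangle=-\frac1nE\big(\langle w,R_zK_1\rangle\langle K_1,R_z^-\xi_1\rangle\big).$$
By symmetry again, $E|\langle w,R_zK_1\rangle|^2=E\|\hat T^{1/2}R_zw\|^2\le36E\langle w,Gw\rangle$. Also $E|\langle K_1,R_z^-\xi_1\rangle|^2\le36\,\Xi/\lambda$. Cauchy's integral formula now gives the required bound.

Suppose next that $t>n$, so that $\lambda=1/n$. Put $\Upsilon=E\langle\Delta\varphi,G\Delta\varphi\rangle$. Symmetry gives $E\langle K_1,G\Delta\varphi\rangle^2\le\Upsilon$, and therefore
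$$\Upsilon=E\langle\xi_1,G\Delta\varphi\rangle=\frac\Xi n-\frac1nE\big(\langle\xi_1,G_-K_1\rangle\langle K_1,G\Delta\varphi\rangle\big)\le\frac\Xi n+\sqrt{\frac{\Xi\Upsilon}n}.$$
Thus $\Upsilon\le3\Xi/n$. Since $\|(\hat T+\lambda)\psi_k(\hat T)\|\lesssim\lambda^{k+1}$, we get $|E\langle w,\psi_k(\hat T)\Delta\varphi\rangle|\lesssim\lambda^{k+1}\sqrt\Upsilon$. This proves (20).

*Step 2. Using the regularity.* Telescoping gives
$$f_\rho=(I-P)f_\rho+\hat T^{k_0}T^{-k_0}Pf_\rho+\sum_{k<k_0}\hat T^k\Delta\varphi_k,\qquad\varphi_k=T^{-k-1}Pf_\rho.$$
Apply $\hat A^t$ and take expectations. By (19), the first two terms contribute $O(\lambda^r)$.

We have $\|\varphi_k\|_\rho\le R\max\{1,\lambda^{r-k-1}\}$ and $1/n\le\lambda$. By (20), each term with $k\ge1$ contributes $O(\lambda/n+\lambda^r)$, and $\lambda\le\lambda^\theta$. If $r\le1$, the term $k=0$ contributes $O(\lambda^r)$.

If $r>1$, split $\varphi_0$ spectrally at the eigenvalue $\nu=\lambda^{1-s}$ of $T$. The lower part $\varphi'$ and the upper part $\varphi''$ satisfy
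$$\max\{\|\varphi'\|_\rho,\ \nu^{1/2}\|\varphi''\|\}\le R\nu^{\min\{r-1,1/2\}}=R\lambda^\theta.$$
Applying (20) to each part gives the contribution $O(\lambda^\theta/n)$. □

## 5 Proofs

**Proof of Theorem 1.** Let $p$ be the smallest even integer with $p\ge u$. Put
$$a_j=C(t\vee n_j),\qquad b=Ct\Big(1+\iota\max_j\frac{\tau_j(p\wedge n_j)}{n_j}\Big).$$
Since $\omega_q\le1+q$, Proposition 1 shows that Lemma 1 applies to $\langle h,X_j\rangle$ with $V_j=a_j$, and to $\|X_j\|$ with $V_j=a_j\tau_j^s$. Lemma 2 then gives
$$\Big[\sum_jX_j\Big]_p^2\lesssim\sum_ja_j(\tau_j^s+p)+p^2b.$$
By Markov's inequality, $\|\sum X_j\|\le e[\sum X_j]_p$ with probability at least $1-e^{-p}$. Inserting this and Proposition 2 into (10) proves (7). □

For the lower bounds, $\mathcal X$ is the Euclidean ball of radius $\sqrt2$ and $K(x,x')=\eta\,x\cdot x'$. The constant $\eta>0$ is fixed so that $\eta\le\min\{1/24,\kappa^2/2\}$ and $5\eta^s\le C_0$. We identify $\mathcal H_K$ with Euclidean space through $K_x=\sqrt\eta\,x$, and write $e_l$ for the standard basis.

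Every design below has $\operatorname{Tr}T^s\le5\eta^s$. The capacity condition follows, because $\mathcal N(\mu)\le\mu^{-s}\operatorname{Tr}T^s$. The noise is independent of $x$ and is zero, Gaussian or (only when $\iota=1$) Laplace, with a fixed scale small enough for the noise condition.

We first show that Proposition 2 is sharp.

**Proposition 3** *Let $r>1$. There is a constant $\tau_0$ such that, whenever $\tau\ge\tau_0$, some noise-free problem in $\mathcal P_\iota$ satisfies*
$$\|E\hat A^tf_\rho\|_\rho\ge c\tau^{-\theta}/n-C\tau^{-r}.$$

*Proof.* *Case 1: $t\ge Ln$, where $L\ge1$ is a constant chosen below.* Let $d=\lfloor n^s/2\rfloor$ and $\pi=d/n$. Put mass $1/n$ at $e_0+e_l$ for each $1\le l\le d$. Put the remaining mass at $0$ if $r<3/2$, and at $e_0+e_{d+1}$ otherwise. The top eigenvalue $\sigma$ of $T$ has order $\pi$ or $1$, respectively. In both cases $\sigma\ge\eta\pi$ and $\sigma^{r-3/2}\sqrt\pi\asymp n^{-\theta}$.

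Since $T$ has nonnegative entries, it has a top eigenvector $v=\sum_{l\ge1}v_l(e_0+e_l)$ with $v_l\ge0$ and $\sum v_l=1$. The eigenvalue equation gives $v_l\ge\eta/(n\sigma)$ for $l\le d$. Take $f_\rho=(R/2)\sigma^{r-1/2}v$.

Let $J$ be the set of $l$ for which $e_0+e_l$ is observed, and let $\Pi$ be the orthogonal projection onto $\ker\hat T$. Write $(I-\Pi)v=\sum_{l\in J}c_l(e_0+e_l)$ and $\bar c=\sum_Jc_l$. The normal equations are $\bar c+c_l=1+v_l$ for $l\in J$, and summing them gives $\bar c\le1$. Thus $\langle e_0+e_l,\Pi v\rangle$ vanishes for $l\in J$ and is at least $v_l$ for $l\notin J$. Each $l\le d$ is missed with probability at least $1/4$, so
$$\|E\Pi v\|_\rho\gtrsim\frac{\sqrt\pi}{n\sigma}.$$

The Gram matrix of the vectors $e_0+e_l$ dominates $I$, so the nonzero eigenvalues of $\hat T$ are at least $\eta/n$. Splitting the spectrum of $\hat T$ at $\sigma/2$ and using $(\sigma-\hat T)v=\Delta v$, we obtain
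$$\|G^{-1/2}(\hat A^t-\Pi)v\|\lesssim\|\hat T^{1/2}\hat A^tv\|\lesssim\frac{\|\Delta v\|}{\sigma\sqrt t}+e^{-t\sigma/2}.$$
The input is constant outside an event of probability $\pi$, so $E\|\Delta v\|^2\lesssim\pi/n$. Also $t\sigma\ge\eta d$. By (15),
$$\|E(\hat A^t-\Pi)v\|_\rho\lesssim\frac{\sqrt\pi}{\sqrt L\,n\sigma}+n^{-r}.$$
Fixing $L$ large enough proves the claim in this case.

*Case 2: $t<Ln$.* Now $\tau\le t\le L\tau$. Let $\chi\in(0,1/2]$ be a constant chosen below. Until it is fixed, implied constants do not depend on it. Put $d=\lfloor\chi\tau^s\rfloor$, which is positive for large $\tau_0$, and $\pi=d/\tau$. Let $\nu=\pi/\chi$ if $r<3/2$, and $\nu=1$ otherwise.

For $1\le l\le d$, put mass $1/(3\tau)$ at $e_0+e_l$ and mass $2/(3\tau)$ at $e_0-e_l/2$. Put the rest at $\sqrt\nu\,e_0$. Then
$$T=\begin{pmatrix}\sigma&0\\0&\frac\eta{2\tau}I\end{pmatrix},\qquad\hat T=\begin{pmatrix}\hat\sigma&b^{\top}\\b&\Lambda\end{pmatrix},$$
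where $\Lambda$ is diagonal and $\eta\nu\le\sigma\le2\eta\nu$. Take $f_\rho=R\sigma^{r-1/2}e_0$.

Write $\hat A^ke_0=(\alpha_k,z_k)$. Then $\alpha_k\ge0$, and
$$z_k=-\sum_{i<k}\alpha_i(I-\Lambda)^{k-1-i}b,\qquad\alpha_{k+1}=(1-\sigma)\alpha_k+(\sigma-\hat\sigma)\alpha_k-b\cdot z_k.$$
Let $\vartheta=\|\Delta e_0\|$ and $S=\sum_{k<t}\alpha_k=\langle e_0,g_t(\hat T)e_0\rangle$. Since $n\pi\ge1$, (12) gives $[\vartheta]_6\lesssim\sqrt{\pi/n}$. Inequality (15) with $\mu=2\lambda$ gives $[S]_2\lesssim1/\sigma$. The recursions imply $|b\cdot z_k|\le\vartheta^2S$ for $k\le t$, and hence
$$\sum_{k<t}|\alpha_k-(1-\sigma)^k|\le\sigma^{-1}(\vartheta+t\vartheta^2)S.$$
Therefore $\tilde z=-\sum_{i<t}(1-\sigma)^i(I-\Lambda)^{t-1-i}b$ satisfies
$$E\|z_t-\tilde z\|\le\sigma^{-1}E\big((\vartheta^2+t\vartheta^3)S\big)\lesssim\frac{\pi\sqrt d}{n\sigma^2}\lesssim\chi\frac{\sqrt d}{n\sigma}.\tag{21}$$

Let $\Lambda'$ be the contribution of $x_2,\dots,x_n$ to $\Lambda_{ll}$. By symmetry, for $0\le k\le t$,
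$$-E\big((1-\Lambda_{ll})^kb_l\big)=\frac\eta{3\tau}E\Big[\Big(1-\Lambda'-\frac\eta{4n}\Big)^k-\Big(1-\Lambda'-\frac\eta n\Big)^k\Big]\ge\frac{\eta^2k}{4\tau n}\Big(1-\frac{2\eta}\tau\Big)^t.$$
The inequality uses the mean value theorem, Jensen's inequality and $E\Lambda'\le\eta/(2\tau)$. The right side is at least $ck/(\tau n)$. Since $t\sigma\ge\eta$ and we may assume $t\ge4$, summing over $i\le t/2$ shows that every coordinate of $E\tilde z$ is at least $c/(n\sigma)$.

Now fix $\chi$ so small that (21) gives $\|Ez_t\|\gtrsim\sqrt d/(n\sigma)$. Then
$$\|E\hat A^tf_\rho\|_\rho\gtrsim\sigma^{r-1/2}\tau^{-1/2}\|Ez_t\|\gtrsim\frac{\sigma^{r-3/2}\sqrt\pi}n\asymp\frac{\tau^{-\theta}}n.\qquad□$$

**Proof of Theorem 2.** The upper bound is Theorem 1. Write $Q=Q_\iota(t,n,m,u)$. We bound $Q$ below by each term of (8), using events of probability greater than $e^{-u}$. We need four elementary facts:

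- A $[0,1]$-valued variable with mean at least $c$ is at least $c/2$ with probability at least $c/2$.
- The squared norm of a centered Gaussian vector is at least half its mean with probability at least $1/12$.
- A standard Gaussian variable exceeds $\sqrt{u/2}$ in modulus with probability at least $e^{-u/2}/2$.
- If $0\le tx\le1/2$, then $g_t(x)\ge t/2$.

Below, $\hat T_j$ is the empirical operator of $D_j$, and masses assigned to coinciding points are added.

*Step 1. The term $\tau^{-r}$.* In dimension one, put mass $1/(2\tau)$ at $1$ and the rest at $0$. Take no noise and $f_\rho=RT^{r-1/2}$, where $T=\eta/(2\tau)$. The error equals $RT^r$ times $m^{-1}\sum_j(1-\hat T_j)^t$. This average has mean at least $1/2$: use Jensen's inequality if $t\le n$, and the event $\hat T_j=0$ if $t>n$. Hence $Q\gtrsim\tau^{-r}$.

*Step 2. The square root term.* Take $f_\rho=0$, Gaussian noise and $d=\lceil\tau^s\rceil$. For $1\le l\le d$, put mass $1/(4\tau)$ at each of $e_l$ and $\sqrt{\tau/t}\,e_l$. Put the rest at $0$. Then $T=\sigma I$ with $\sigma\asymp1/\tau$, and $\hat T_j$ is diagonal, with entries $\hat\sigma_{jl}$.

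Call $(j,l)$ good if $\eta/(4t)\le\hat\sigma_{jl}\le12\eta/t$. Each pair is good with probability at least $1/24$. For $t\le n$, this follows from the Paley–Zygmund and Markov inequalities for a binomial variable with mean $n/(2t)\ge1/2$. For $t>n$, use the event that $D_j$ contains $\sqrt{\tau/t}\,e_l$ exactly once and does not contain $e_l$.

Given the inputs, the coordinates of $T^{1/2}\overline f_{t,D}$ are independent centered Gaussians, with variances proportional to
$$\frac\sigma{Nm}\sum_j\hat\sigma_{jl}\,g_t(\hat\sigma_{jl})^2.$$
With probability at least $1/48$, at least a fraction $1/48$ of the pairs are good. The variances then sum to at least $cdt/(\tau N)$, and the largest is at least $ct/(\tau N)$. Both $1/576$ and $e^{-u/2}/96$ exceed $e^{-u}$. Therefore $Q^2\gtrsim t(\tau^s+u)/(\tau N)$.

*Step 3. The term $u\sqrt t/N$.* In dimension one, put mass $\pi=u/(8N)$ at $1$ and the rest at $t^{-1/2}$. Take $f_\rho=0$ and Gaussian noise. With probability at least $e^{-u/4}$, all inputs equal $t^{-1/2}$, and then $\hat T_j=\eta/t$ for all $j$. Since $T\ge\eta\pi$, the conditional variance of $T^{1/2}\overline f_{t,D}$ is at least $c\pi t/N$. So the error is at least $cu\sqrt t/N$ with probability at least $e^{-3u/4}/2>e^{-u}$.

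*Step 4. The last term, for $\iota=1$.* In dimension one, put mass $\pi=(u\wedge n)/(8n)$ at $1$, mass $1/(4n)$ at $\sqrt{\tau/t}$, and the rest at $0$. Take $f_\rho=0$ and Laplace noise.

With probability at least $e^{-u/4-1/2}/4$, one input of $D_1$ equals $\sqrt{\tau/t}$ and its other inputs vanish. Then $\hat T_1\le\eta/t$, and the noise at that input enters $T^{1/2}\overline f_{t,D}$ with coefficient
$$N^{-1}\sqrt T\,g_t(\hat T_1)\sqrt{\eta\tau/t}\gtrsim\frac{\sqrt{\pi t\tau}}N.$$
This noise variable exceeds $u/4$ times its scale with probability $e^{-u/4}/2$. Given the inputs, the sum of all other terms is independent of it and symmetric. The error is therefore at least $cu\sqrt{\pi t\tau}/N$ with probability at least $e^{-u/2-1/2}/16>e^{-u}$.

*Step 5. The term $\tau^{-\theta}/n$.* If $r\le1$ or $\tau<\tau_0$, this term is $O(\tau^{-r})$ and Step 1 applies. Otherwise take the problem of Proposition 3. Proposition 1 with $q=2$ gives $E\|\overline f_{t,D}-E\overline f_{t,D}\|_\rho^2\lesssim t\tau^{s-1}/N$. By Chebyshev's inequality,
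$$Q\ge c\tau^{-\theta}/n-C\tau^{-r}-C\sqrt{t\tau^{s-1}/N}.$$
The subtracted terms are $O(Q)$ by Steps 1 and 2. Hence $Q\gtrsim\tau^{-\theta}/n$. □

**Proof of Corollary 1.** Here constants may depend on $B$. Suppose that
$$t\asymp\tau\asymp t_*,\qquad u\lesssim t_*^s.\tag{22}$$
Then $u\lesssim n$, and the first, third and fourth terms of (8) are $O(t_*^{-r})$. Since $N=t_*^{2r+s}$, the second and fifth terms have the orders
$$t_*^{-r}\,\frac m{t_*^{r+s+\theta}}\qquad\text{and}\qquad\iota\,t_*^{-r}\Big(\frac{mu^3}{t_*^{4r+3s-2}}\Big)^{1/2}.\tag{23}$$

In (a), the condition $m\lesssim t_*^{2r+s-1}$ means $n\gtrsim t_*$. So (22) holds, and Theorem 1 with (23) gives the claim.

In (b), Theorem 2 shows that every term of (8) is $O(t_*^{-r})$. The first term gives $n\ge\tau\gtrsim t_*$, and hence $m\lesssim t_*^{2r+s-1}$. The third gives $(t/\tau)(\tau^s+u)\lesssim t_*^s$, which now implies (22). The remaining restrictions on $m$ follow from (23). □

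**Proof of Corollary 2.** Take $u=2\log N$. Then $u\lesssim t_*^s$ and $m_0u^3\lesssim t_*^{4r+3s-2}$, because $2r+2s>1$. By Corollary 1(a), the error exceeds $Ct_*^{-r}$ with probability at most $N^{-2}$. The Borel–Cantelli lemma [5] completes the proof. □
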